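\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[a4paper,hscale=0.7,vscale=0.75,centering]{geometry}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}{\mathop{\mathrm{Cov}}\nolimits}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{coroll}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A speed limit for sequential MCMC]{Travelling probability measures
and a speed limit for sequential Markov Chain Monte Carlo methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast a probability measure may move if the sequential MCMC
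particle system of Eberle and Marinelli is to follow it. The target is a
Gaussian, or another strongly log-concave profile, travelling along $\Z$ at
speed $v$, and Metropolis moves are made at rate $\lambda$. At any speed,
a large enough number $N$ of particles keeps pace with the target forever.
But the stationary particle cloud converges to the target as $N\to\infty$
if and only if $v\le\lambda/2$. At higher speeds it converges to a different
measure. We also find the asymptotics of the lag. For a Gaussian it is
$\exp(-(c+o(1))\sqrt{\log N})$ below the critical speed and
$(1+o(1))\pi^2/(16\log N)$ at that speed. Above it, the lag exceeds an
explicit positive constant by $(1+o(1))\pi^2/(4\log N)$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Travelling probability measures}
Let $U\in C^2(\R)$ satisfy
\begin{equation}\label{eq:U}
U(0)=U'(0)=0,\qquad 0<c_0\le U''\le c_1<\infty,
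\end{equation}
and let $v>0$. We consider the probability measures
\[
\mu_t(x)=\frac1{Z_t}\,e^{-U(x-vt)},\qquad x\in\Z,\ t\ge0 .
\]
The normalization constant $Z_t$ has period $1/v$. With $V:=vU'$, we have
\[
H_t(x):=-\partial_t\log\mu_t(x)=-V(x-vt)+Z_t'/Z_t .
\]
We write $\eta(f)$ for the integral of a function $f$ against a measure
$\eta$, and $y^\pm=\max(\pm y,0)$.

For quadratic $U$ these are the moving Gaussians in Example~1 of Eberle
and Marinelli \cite{EM}. The state space there is an interval of length
$\Delta$, and the speeds covered at a given rate of MCMC moves shrink to
zero as $\Delta\to\infty$. The authors note that their arguments fail
because of the fast change of $\mu_t$ in the tails. Our purpose is to find
out what happens to the algorithm itself.

\subsection{Fokker-Planck equation and particle system}
Let $\LL_t$ be the Random Walk Metropolis generator,
$\LL_t(x,x\pm1)=\frac12\min(1,\mu_t(x\pm1)/\mu_t(x))$. Fix an intensity
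$\lambda>0$ and put
\[
a:=\lambda/2 .
\]
By detailed balance, for all values of $v$ and $\lambda$ the measures
$\mu_t$ solve
\begin{equation}\label{eq:FP}
\partial_t\eta_t=\lambda\LL_t^*\eta_t-H_t\eta_t+\eta_t(H_t)\,\eta_t .
\end{equation}
The particle system $X_t=(X_{t,1},\dots,X_{t,N})$ of \cite{EM} starts from
$N$ independent samples of $\mu_0$. Each particle moves with generator
$\lambda\LL_t$. In addition, particle $i$ is replaced by a copy of particle
$j$ at rate $N^{-1}(H_t(X_{t,i})-H_t(X_{t,j}))^+$. The two estimators of
$\mu_t$ are
\[
\eta_t^N=\frac1N\sum_{i=1}^N\delta_{X_{t,i}},\qquad
\nu_t^N=\exp\Big(-\int_0^t\eta_s^N(H_s)\,ds\Big)\,\eta_t^N .
\]
The second is unbiased, and $\nu^N_t(1)$ is the ratio of the estimated to
the true normalization constant.

A single Metropolis chain steps to the right at rate at most $a$, so it is
left behind if $v>a$. Resampling is meant to correct this kind of delay.
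Equation \eqref{eq:FP} suggests that with many particles it does so at
every speed.

\subsection{Error bounds over long time intervals}
Bounds for Feynman-Kac particle systems that are uniform in time go back to
\cite{DM,Rou}. On non-compact spaces they are known under drift conditions,
see \cite{Wh} for tempering. The recent work \cite{DGJ} obtains the rate
$N^{-1/2}$ for time-homogeneous models with bounded weights, under Lyapunov
conditions and a lower bound on the ground state. These results do not
cover a travelling target, for which the growth rate $V$ is unbounded above
while the MCMC moves have bounded rates. The following questions therefore
arise:
\begin{itemize}
\item Can finitely many particles follow a target that is faster than each
of their Metropolis chains?
\item If they can, do they approximate the right measure?
\item How does the long-time error depend on $N$?
\end{itemize}
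We show that the answer to the first question is yes and the answer to the
second is no. For the third we obtain three different laws, according to
the sign of $v-a$. None of them is a power of $N$.

The closest earlier results concern front propagation and
quasi-stationarity. Brunet and Derrida \cite{BD} predicted the effect of a
finite population on a front by cutting it off at density $1/N$. Their
$(\log N)^{-2}$ correction was proved in \cite{BG,MMQ}, and the cutoff
computation for a Fleming-Viot process is carried out in \cite{BD2}. It is
also known for several particle systems that they select the minimal one
among many stationary solutions of their limit equation \cite{AFGJ,To,BT}.
We use both ideas. The particular feature of sequential MCMC is that one
solution of \eqref{eq:FP} is prescribed as the correct answer, and we find
that it ceases to be the minimal one at a finite speed.

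There are two related lines of work in population genetics. Far behind a
Gaussian target our system is essentially the Moran model of
\cite{YEC,Ke}, without neutral resampling. Those papers show that its speed
is unbounded in $N$, which is the effect behind Lemma~\ref{lm:left} below.
The lag of a population behind a moving fitness optimum is analysed for
infinite populations in \cite{Gar}, where the Lagrangian of the mutation
kernel appears, and with finite-population corrections in \cite{HFOC}.

\subsection{Outline}
Section~\ref{sec:main} contains the results and the Gaussian example. In
Section~\ref{sec:tails} we construct the stationary regime and bound both
tails of the particle cloud. These bounds are used in
Section~\ref{sec:rate} to reduce Theorem~\ref{thm:rate} to an eigenvalue
problem for one particle, which is solved in the Appendix.
Theorem~\ref{thm:limit} is proved in Section~\ref{sec:limit}.

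\section{Main results}\label{sec:main}

\subsection{The stationary regime}
Let $Y_{t,i}=X_{t,i}-vt$ be the positions relative to the target.

\begin{prop}\label{prop:stat}
For all $v,\lambda>0$ there is $N_0$ such that for $N\ge N_0$ the Markov
chain $(Y_{n/v})_{n\ge0}$ on $\Z^N$ is irreducible, aperiodic and positive
recurrent. Moreover, there is a finite constant $\Lambda_N$ such that,
almost surely,
\[
\Lambda_N=-\lim_{t\to\infty}\frac1t\log\nu_t^N(1)
=-\lim_{t\to\infty}\frac1t\int_0^t\frac1N\sum_{i=1}^NV(Y_{s,i})\,ds .
\]
\end{prop}

The proof is in Section~\ref{sec:tails}. The exact value
$\mu_s(V(\cdot-vs))=Z_s'/Z_s$ has time average zero. Hence $\Lambda_N$
measures the long-time error of both estimators.

\subsection{The speed limit}
Define
\[
\Lambda_\infty:=\begin{cases}0,&v\le a,\\ v\log(v/a)-v+a,&v>a.\end{cases}
\]

\begin{thm}\label{thm:limit}
We have $\Lambda_N\to\Lambda_\infty$, and there is a probability measure
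$\alpha$ on $\Z$ such that
\[
\lim_{N\to\infty}\ \lim_{n\to\infty}\
\E\,\big\|\eta^N_{n/v}(n+\cdot\,)-\alpha\big\|_{\mathrm{TV}}=0 .
\]
If $v\le\lambda/2$, then $\alpha=\mu_0$. If $v>\lambda/2$, then
$\alpha\ne\mu_0$, and $\alpha$ is stochastically smaller than $\mu_0$.
\end{thm}

Since $\mu_{n/v}(n+\cdot\,)=\mu_0$, the method is consistent in the long
run exactly when $v\le\lambda/2$. Neither this threshold nor
$\Lambda_\infty$ depends on $U$.

\subsection{Dependence on the number of particles}
Let $L_N>0$ be defined by
\[
U(L_N)=\log N .
\]
This is roughly the largest of $N$ samples from $\mu_0$, and it is of order
$\sqrt{\log N}$. For $v<a$, let $\kappa$ be the positive solution of
$v\kappa=a(1-e^{-\kappa})$.

\begin{thm}\label{thm:rate}
As $N\to\infty$,
\[
\Lambda_N=\begin{cases}
\exp\big(-(\kappa+o(1))L_N\big),&v<\lambda/2,\\[4pt]
(1+o(1))\,\dfrac{\pi^2v}{8L_N^2},&v=\lambda/2,\\[10pt]
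\Lambda_\infty+(1+o(1))\,\dfrac{\pi^2v}{2L_N^2},&v>\lambda/2 .
\end{cases}
\]
\end{thm}

The slow convergence also affects bounded test functions.

\begin{coroll}\label{cor:tv}
For all $v,\lambda>0$ and all sufficiently large $N$,
\[
\limsup_{t\to\infty}\ \sup_{|f|\le1}\big|\E\,\eta_t^N(f)-\mu_t(f)\big|
\ \ge\ \frac{\Lambda_N}{2L_N}.
\]
In particular, for no $c>0$ is the bias $O(N^{-c})$ uniformly in time,
however slowly the target moves.
\end{coroll}

Both statements are proved in Section~\ref{sec:rate}.

\subsection{Scope and examples}
The results have a simple heuristic explanation. The lines of descent that
carry the solution $\mu_t$ of \eqref{eq:FP}, read backwards in time, are
Metropolis chains chasing a target that moves to the left. If $v>a$, they
lose it. Thus the mass of $\mu_t$ descends from points about $(v-a)t$ ahead
of the initial target, whereas $N$ particles reach only about $L_N$ ahead.
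The three cases of Theorem~\ref{thm:rate} correspond to positive
recurrence, null recurrence and transience of the backward chain in the
moving frame.

\subsection*{Example. Moving Gaussians}
Let $U(y)=y^2/(2\sigma^2)$. Then $L_N=\sigma\sqrt{2\log N}$, and the average
lag of the sample mean,
\[
D_N:=\lim_{t\to\infty}\frac1t\int_0^t\Big(vs-\frac1N\sum_iX_{s,i}\Big)\,ds,
\]
equals $\sigma^2\Lambda_N/v$. Therefore
\[
D_N=\begin{cases}
\exp\big(-(\kappa\sigma+o(1))\sqrt{2\log N}\big),&v<\lambda/2,\\[4pt]
\dfrac{\pi^2+o(1)}{16\log N},&v=\lambda/2,\\[10pt]
\sigma^2\Big(\log\dfrac{2v}\lambda-1+\dfrac\lambda{2v}\Big)
+\dfrac{\pi^2+o(1)}{4\log N},&v>\lambda/2 .
\end{cases}
\]
The coefficients of $1/\log N$ contain no parameter of the model. The
limiting lag is proportional to $\sigma^2$, so it can amount to many
standard deviations. For $v=\lambda$ and $\sigma=50$ it is almost ten.

In this example the bound on the Poincar\'e constant in \cite{EM} is uniform
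in $t$ and $\Delta$, and $\|H_t\|_{L^q(\mu_t)}$ is bounded for every
$q<\infty$. These two properties thus do not ensure long-time consistency.

\begin{rmk}[Finite horizon and finite state space]
For $v>a$ the failure is already visible at times of order $\sqrt{\log N}$.
Let $t=t_N\ge(1+2\eps)L_N/(v-a)$, and let the state space be $\Z$ or any
interval containing $[0,vt]$. Then $\nu_t^N(1)\to0$ in probability.

To see this, let $q_{s,t}$ be the Feynman-Kac propagator of \cite{EM}, so
that $\E[\nu_t^N(1)\,|\,X_0]=\eta_0^N(q_{0,t}1)$. By detailed balance,
$\rho_s=(q_{s,t}1)\,\mu_s$ solves
$-\partial_s\rho_s=\lambda\LL_s^*\rho_s$ with $\rho_t=\mu_t$. This is the
time reversal of \cite{Cr}. The reversed chain steps to the left at rate at
most $a$, so $\rho_0(x\le R)\to0$ for $R=(1+\eps)L_N$. The event
$\{\max_iX_{0,i}\le R\}$ has probability tending to one, and the
expectation of $\nu_t^N(1)$ on it is at most $\rho_0(x\le R)$. This is the
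usual argument for the failure of importance sampling, cf.\ \cite{CD,Ja}.
\end{rmk}

\subsection{Open problems}
1) For $v>a$, what is the smallest $N$ for which the cloud keeps pace with
the target? We have not tried to optimize $N_0$.

\smallskip\noindent
2) For $v\le a$ we obtain the asymptotics of $\Lambda_N$, but only a lower
bound for the rate of convergence in total variation. Is there a
corresponding upper bound?

\smallskip\noindent
3) The proofs use the order of $\Z$ and nearest-neighbour moves. Other
proposal kernels and higher dimensions are not covered.

\section{Tails of the particle cloud}\label{sec:tails}

From now on we work in the moving frame. Thus $\eta$ is the empirical
measure of a configuration $(y_1,\dots,y_N)$ with $y_i-y_j\in\Z$, and
$\eta_t$ is that of $Y_t$. Positive constants $c,C$ may change from line to
line and never depend on $N$. We put $L=L_N$ and $b_i=vc_i$, so that
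$b_0\le V'\le b_1$. By convexity, $U(\rho L)\le\rho\log N$ for
$0\le\rho\le1$, and the reverse inequality holds for $\rho\ge1$.

A sequence is called \emph{negligible} if it is $O(e^{-KL})$ for every $K$.
Every negative power of $N$ is negligible. Negligible sequences remain so
after taking a square root or multiplying by $e^{CL}$.

Between replacements, each particle has generator
\[
Af(y)=-vf'(y)+\sum_\pm r_\pm(y)\big(f(y\pm1)-f(y)\big),\qquad
r_\pm(y)=a\min\big(1,e^{U(y)-U(y\pm1)}\big).
\]
Particle $i$ is replaced by particle $j$ at rate
$N^{-1}(V(y_j)-V(y_i))^+$. Let $\G$ be the generator of $Y$.

Replacements do not increase $\max_i|Y_{t,i}|$. In time $t$ this maximum
therefore grows by at most $vt$ plus a Poisson variable of mean $2aNt$.
Hence there is no explosion, and from bounded initial conditions Dynkin's
formula holds for continuous, piecewise $C^1$ functions that grow, together
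with their derivatives, at most exponentially. All functions to which we
apply it are of this kind. Relations involving derivatives are meant almost
everywhere.

For $f>0$ let $\eta^f(u)=\eta(uf)/\eta(f)$. For a positive function $F$ of
the configuration let $DF=\G F/F$. We often use that two nondecreasing
functions have nonnegative covariance.

\begin{lemma}\label{lm:gen}
\begin{itemize}
\item[(a)] $\G\eta(f)=\eta(Af)+\cov_\eta(V,f)=\eta((A+V)f)-\eta(V)\eta(f)$.
\item[(b)] Let $f>0$ be nondecreasing, and suppose that
$p_i:=f(y_i)/(N\eta(f))\le\eps$ for all $i$. Then the replacements
contribute at most $-(\eta^f(V)-\eta(V))/(1+\eps)$ to $D(1/\eta(f))$.
\item[(c)] For $\beta\in[0,1]$ and $\delta\ge0$,
\[
D(F_1^\beta F_2^{1-\beta})\le\beta DF_1+(1-\beta)DF_2,\qquad
\G\log(\delta+F)\le\frac{\G F}{\delta+F}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
As in \cite[Lemma 3.1]{EM}, symmetrization gives
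\[
N^{-2}\sum_{i,j}(V(y_j)-V(y_i))^+(f(y_j)-f(y_i))=\cov_\eta(V,f),
\]
which proves (a). In (b), a replacement multiplies $\eta(f)$ by $1+x$ with
$x=p_j-p_i\in[0,\eps]$, and $(1+x)^{-1}-1\le-x/(1+\eps)$. Now sum using the
same identity. Part (c) follows from concavity.
\end{proof}

We first bound the left tail. When the cloud is far behind, there are two
possibilities. If an exponential weight is spread over many particles, the
Metropolis moves increase it. If it is concentrated on a few, the
replacements do.

\begin{lemma}\label{lm:left}
For every $K\ge1$ there is $C_K$ such that, for all large $N$, some function
$G\ge\eta(e^{Ky^-})$ satisfies $\G G\le C_K-G$.
\end{lemma}

\begin{proof}
Let $f=e^{2Ky^-}$ and $k=e^{-\theta y^-}$, with $\theta\ge1$ to be chosen,
and set $G=(\eta(f)/\eta(k))^{1/2}$. Then
$G\ge\eta(f)^{1/2}\ge\eta(e^{Ky^-})$. Let $m_k\le m\le m_f$ be the means of
$y^-$ under $\eta^k$, $\eta$ and $\eta^f$. We have $Af\le C_0f$, with $C_0$
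independent of $\theta$. Since $V+b_0y^-$ is nondecreasing,
Lemma~\ref{lm:gen} with $\eps=1$ gives
\begin{equation}\label{eq:DG}
2DG\le C_0+T-b_0(m_f-m)-\tfrac{b_0}2(m-m_k),
\end{equation}
where $T$ is the contribution of the drift and the Metropolis moves to
$D(1/\eta(k))$.

Put $p_i=k(y_i)/(N\eta(k))$. The drift contributes at most $v\theta$ to
$T$, and steps to the right contribute nonpositive terms. Left steps of
particle $i$ contribute at most $ap_i/(1-p_i(1-e^{-\theta}))$. This is at
most $ae^\theta p_i$, and at most $2ap_i$ if $p_i\le1/2$. In particular
$T\le v\theta+ae^\theta$.

Let $R>1$ and $N\ge Re^\theta$. Suppose first that
$\eta(k)\le e^{-\theta}/R$. If $Np_i\le R$, then $p_i\le e^{-\theta}$ and
$y_i\le-1$. The right steps of such a particle have rate $a$ and contribute
\[
-\frac{ap_i(e^\theta-1)}{1+p_i(e^\theta-1)}\le-\frac a2\,p_i(e^\theta-1).
\]
With $\bar p=\sum_ip_i\one_{\{Np_i>R\}}$ we obtain
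\[
T\le v\theta+3a-\tfrac a2e^\theta+2ae^\theta\bar p .
\]
By $x\log x\ge-1$ and Jensen's inequality,
\[
\bar p\log R-1\le\sum_ip_i\log(Np_i)=-\theta m_k-\log\eta(k)\le\theta(m-m_k).
\]
Choose $\theta$ with $C_0+v\theta+3a-ae^\theta/2\le-3$. Then choose $R$ with
$2ae^\theta/\log R\le\min(1,b_0/(2\theta))$. Now \eqref{eq:DG} yields
$DG\le-1$.

Suppose next that $\eta(k)>e^{-\theta}/R$. The inequality
$\log\eta(u)\le\eta^u(\log u)$, for $u=k$ and $u=f$, gives $m_k\le C$ and
$Km_f\ge\log G-C$. By \eqref{eq:DG}, $DG\le C-c\log G$. In both cases
$\G G\le C_K-G$.
\end{proof}

Let $\varphi(y)=e^{U(y^+)}$. Then $v\varphi'=V^+\varphi$ and
$r_+(y)\varphi(y+1)\le C\varphi(y)$. Hence $(A+V)\varphi\le C\varphi$, and
\begin{equation}\label{eq:phi}
D\eta(\varphi)\le C-\eta(V).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
All transition probabilities of $(Y_{n/v})$ are positive. Start from a fixed
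configuration. By Lemma~\ref{lm:left},
$\limsup_t\E\,\eta_t(e^{Ky^-})\le C_K$. Dynkin's formula for
$\log\eta(\varphi)\ge0$ and \eqref{eq:phi} give
$\limsup_tt^{-1}\int_0^t\E\,\eta_s(V)\,ds\le C$. Since
$b_0|y|\le V+2V^-$, it follows that
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E\,\eta_s(|y|)\,ds\le C .
\]
If the chain were not positive recurrent, $\max_i|Y_{n/v,i}|$ would tend to
infinity in probability. By the Poisson bound on its growth during one
period, so would $\max_i|Y_{t,i}|$. This contradicts the last display.

Let $\hat\pi_N$ be the invariant law of the chain. Let $\pi_N$ be the average
over $t\in[0,1/v]$ of the law of $Y_t$ started from $\hat\pi_N$, and write
$\E_N$ for the expectation under $\pi_N$. This law is invariant for $Y$,
and Fatou's lemma gives
\begin{equation}\label{eq:mom}
\E_N\,\eta(|y|)\le C,\qquad
\E_N\,\eta(e^{Ky^-})\le C_K\quad\text{for each $K$ and all large $N$}.
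\end{equation}
Finally, $\log\nu_t^N(1)=\int_0^t\eta_s(V)\,ds-\log(Z_t/Z_0)$. The ergodic
theorem proves the assertion, with $\Lambda_N=-\E_N\,\eta(V)$.
\end{proof}

Stationarity will be used in the following form:
\begin{equation}\label{eq:S}
\inf\Phi>-\infty,\quad\G\Phi\le\Psi,\quad\E_N\Psi^+<\infty
\qquad\Longrightarrow\qquad\E_N\Psi\ge0 .
\end{equation}
Indeed, start from $\pi_N$ and apply Dynkin's formula on the event that
$Y_0$ lies in a bounded set $\Gamma$. Dividing by $t\to\infty$, we get
$0\le\E_N\max(\Psi,-M)+M\pi_N(\Gamma^c)$ for every $M>0$. Let $\Gamma$
exhaust the state space, and then let $M\to\infty$.

\begin{lemma}\label{lm:right}
\begin{itemize}
\item[(a)] For every $\eps>0$, $\pi_N(\max_iy_i>(1+\eps)L)$ is negligible.
\item[(b)] For every $K$, the laws of $\eta(e^{K|y|})$ under $\pi_N$,
$N\ge N_0$, are tight.
\end{itemize}
\end{lemma}

\begin{proof}
Let $0<\eps<1/8$, $\beta=1-2\eps$ and $M\ge1$. For large $N$ define
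\[
k=\min\big(\max(\varphi^\beta/M,1),\,\eps N\big),\qquad
F=\eta(\varphi)^{2/3}\eta(k)^{-1/3}.
\]
Since $1\le k\le\varphi$, we have
$\eta(\varphi)^{1/3}\le F\le\eta(\varphi)^{2/3}$. The function $k$ is
nondecreasing, $vk'\le\beta V^+k$, and $k(y_i)/(N\eta(k))\le\eps$. The
Metropolis moves thus contribute at most $2a$ to $D(1/\eta(k))$. By
Lemma~\ref{lm:gen}(b) and $\cov_\eta(V,k)\ge\cov_\eta(V^+,k)\ge0$,
\[
D(1/\eta(k))\le2a+\beta\eta^k(V^+)-(1-\eps)\big(\eta^k(V^+)-\eta(V^+)\big).
\]
Together with \eqref{eq:phi} and Lemma~\ref{lm:gen}(c), this gives
\begin{equation}\label{eq:DF}
DF\le C+\eta(V^-)-\tfrac\eps3\,\eta^k(V^+).
\end{equation}

(a) Take $M=N^\eps$. On the set $\Omega=\{\eta(\varphi)\ge N^{4\eps}\}$ we
have $\eta(k)\ge1+\eps/2$ for large $N$. This is clear if $k(y_i)=\eps N$
for some $i$. Otherwise
\[
\eta(k)\ge N^{-\eps}\eta(\varphi^\beta)
\ge N^{-\eps}N^{\beta-1}\eta(\varphi)^\beta\ge N^{\eps-8\eps^2}.
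\]
Since $k(y)>1$ implies $y>\eps L$, on $\Omega$ we get
$\eta^k(V^+)\ge b_0\eps L\,(1-1/\eta(k))\ge cL$.

Let $w=F/(F+N^{3\eps})$. Outside $\Omega$ we have $w\le N^{-\eps/3}$. Hence,
with a new constant $c$,
\[
\G\log(N^{3\eps}+F)\le w\,\big(C+\eta(V^-)-2cL\big)+2cLN^{-\eps/3}.
\]
By \eqref{eq:S},
\[
cL\,\E_Nw\le\E_N\big(C+\eta(V^-)-cL\big)^++2cLN^{-\eps/3},
\]
which is negligible by \eqref{eq:mom}. If some $y_i>(1+9\eps)L$, then
$\eta(\varphi)\ge N^{9\eps}$ and $w\ge1/2$. As $\eps$ can be taken
arbitrarily small, (a) follows.

(b) Take $M=1$. By \eqref{eq:DF} and \eqref{eq:S} with $\Phi=\log F$, we have
$\E_N\,\eta^k(y^+)\le C$. If $\eta^k(y^+)\le R$, then $\eta^k$ gives mass at
least $1/2$ to $(-\infty,2R]$, so $\eta(k)\le2\varphi(2R)$. Thus $\eta(k)$
is tight. On $(-\infty,2L]$ we have $e^{Ky}\le Ck(y)$. The claim now follows
from (a) and \eqref{eq:mom}.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

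The time-reversed Metropolis chain has generator
\[
B\psi(y)=v\psi'(y)+\sum_\pm r_\pm(y)\big(\psi(y\pm1)-\psi(y)\big).
\]
Its adjoint with respect to Lebesgue measure is
\[
B^*g(y)=-vg'(y)+r_+(y-1)g(y-1)+r_-(y+1)g(y+1)-(r_+(y)+r_-(y))g(y).
\]
Detailed balance, $e^{-U(y)}r_+(y)=e^{-U(y+1)}r_-(y+1)$, gives
\begin{equation}\label{eq:conj}
(A+V)(e^Ug)=e^UB^*g .
\end{equation}
The next proposition is proved in the Appendix.

\begin{prop}\label{prop:eig}
For every large integer $\ell$ there are $\gamma(\ell)\in[0,C]$ and a
function $g\ge0$ with the following properties, where $C$ does not depend on
$\ell$. The function $g$ vanishes outside $I=[-\ell^3,\ell]$ and at
$-\ell^3$. On $I$ it is continuous and piecewise $C^1$, and
$B^*g=-\gamma(\ell)g$. Moreover,
\begin{equation}\label{eq:gb}
\begin{gathered}
e^{-C\ell}\le g\le e^{C\ell}\ \text{ on }[0,\ell],\qquad
g(y)\ge e^{-C(1+y^2)}\ \text{ on }[-\ell,0],\\
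e^Ug\le C\ \text{ on }(-\infty,1].
\end{gathered}
\end{equation}
As $\ell\to\infty$,
\begin{equation}\label{eq:gam}
\gamma(\ell)=\begin{cases}
e^{-(\kappa+o(1))\ell},&v<a,\\
(1+o(1))\,\pi^2v/(8\ell^2),&v=a,\\
\Lambda_\infty+(1+o(1))\,\pi^2v/(2\ell^2),&v>a.
\end{cases}
\end{equation}
\end{prop}

We now show that the finite population acts like a cutoff at $L$.

\begin{prop}\label{prop:cut}
Let $0<\eps<1$ and $\ell_\pm=\lceil(1\pm\eps)L\rceil$. Up to negligible
errors,
\[
\gamma(\ell_+)\le\Lambda_N\le\gamma(\ell_-).
\]
\end{prop}

\begin{proof}
For each bound we apply \eqref{eq:S} to $\pm\log\Sigma$, where
\[
\Sigma=\delta+\eta(f),\qquad\delta=N^{-\eps/4},
\]
and $f$ equals $e^Ug$ on $(-\infty,\ell]$ and is nondecreasing on
$[\ell,\infty)$. Put $w=\eta(f)/\Sigma$ and $\gamma=\gamma(\ell)$.

By \eqref{eq:gb} there is $\eps'>0$ such that $f\ge N^{-\eps/8}$ on
$[-\eps'L,\infty)$ for large $N$. By \eqref{eq:mom}, this half-line contains
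at least half of the particles, except with negligible probability.
Therefore
\begin{equation}\label{eq:w}
\E_N(1-w)\ \text{ is negligible.}
\end{equation}
We will use the decomposition
\begin{equation}\label{eq:dec}
\gamma-\Lambda_N=\E_N\big[w(\gamma+\eta(V))\big]
+\E_N\big[(1-w)(\gamma+\eta(V))\big].
\end{equation}

\emph{Lower bound.} Take $\ell=\ell_+$ and
$f(y)=e^{U(y)}g(\min(y,\ell))$. By \eqref{eq:conj} and \eqref{eq:gb},
\[
(A+V+\gamma)f\le e^{CL}f\,\one_{\{y>\ell-1\}}+C\,\one_{\{y<-\ell^3\}} .
\]
Lemma~\ref{lm:gen} gives
\[
\G\log\Sigma\le-w(\gamma+\eta(V))+e^{CL}\one_{\{\max_iy_i>\ell-1\}}
+C\delta^{-1}\eta(y<-\ell^3).
\]
The second term has negligible expectation by Lemma~\ref{lm:right}(a). So
does the third, by \eqref{eq:mom} and $\log N=O(L^2)$. By \eqref{eq:S}, the
first term in \eqref{eq:dec} is bounded above by a negligible sequence.
Since $V^+\le e^{CL}f$, we have $(1-w)\eta(V^+)\le\delta e^{CL}$. With
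\eqref{eq:w}, this bounds the second term in \eqref{eq:dec} from above in
the same way.

\emph{Upper bound.} Take $\ell=\ell_-$ and
$f(y)=(e^Ug)(\min(y,\ell))$. For large $N$,
\begin{equation}\label{eq:sub}
(A+V)f\ge-\gamma f,\qquad f\le N^{1-3\eps/4},\qquad f'\le e^{CL}(1+f).
\end{equation}
The first inequality holds on $I$ by \eqref{eq:conj}, because we have
increased $e^Ug$ only outside $I$. To the left of $I$ it holds because $f=0$
there, and to the right because $Af\ge-af$ and $V\ge a$. The second follows
from $U(\ell)\le(1-\eps)\log N+CL$ and \eqref{eq:gb}. The third follows from
\eqref{eq:gb} and the eigenvalue equation, which gives
$vf'(y)\le af(y+1)+af(y-1)+CLf(y)$ on $I$.

Index the possible jumps of the system by $e$. Let jump $e$ have rate $q_e$
and multiply $\Sigma$ by $1+x_e$. Then
$|x_e|\le\sup f/(N\delta)\le\tau:=N^{-\eps/2}$, and so
\[
\log(1+x_e)\ge x_e-\tau|x_e|=(1-\tau)x_e-2\tau x_e^- .
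\]
A jump of a particle at $y$ lowers $\eta(f)$ by at most $f(y)/N$. Since $f$
vanishes to the left of $-\ell^3$,
\[
\sum_eq_ex_e^-\le\frac1\Sigma\Big(2a\,\eta(f)
+\iint(V(z)-V(y))^+f(y)\,\eta(dy)\,\eta(dz)\Big)
\le2a+b_1\ell^3+\eta(V^+).
\]
Using \eqref{eq:sub}, we conclude that
\begin{align*}
\G\log\Sigma&\ge(1-\tau)\frac{\G\eta(f)}\Sigma-\tau\,\frac{v\eta(f')}\Sigma
-2\tau\sum_eq_ex_e^-\\
&\ge-(1-\tau)\,w(\gamma+\eta(V))-\frac\tau\delta\,e^{CL}-2\tau\eta(V^+).
\end{align*}
The last two terms have negligible expectation. By \eqref{eq:S} with the
bounded function $\Phi=-\log\Sigma$, the first term in \eqref{eq:dec} is
bounded below by a negligible sequence. The second is at least
$-\E_N[(1-w)\eta(V^-)]$, which is negligible by the Cauchy-Schwarz
inequality, \eqref{eq:mom} and \eqref{eq:w}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Insert \eqref{eq:gam} into Proposition~\ref{prop:cut}. Let $N\to\infty$ and
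then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Let $\bar V$ be $V$ truncated at the levels $\pm L$. Then
\[
\E_N\,\eta(\bar V)\le-\Lambda_N+\E_N\,\eta\big((V^--L)^+\big),
\]
and the last term is negligible by \eqref{eq:mom}. The time average of
$\mu_t(V(\cdot-vt))$ is zero, so that of $\mu_t(\bar V(\cdot-vt))$ is
$O(e^{-cL^2})$. By Theorem~\ref{thm:rate}, both errors are $o(\Lambda_N)$.
Now take $f=\bar V(\cdot-vt)/L$ and average over $t$.
\end{proof}

\section{Proof of Theorem \ref{thm:limit}}\label{sec:limit}

The plan follows \cite{To,BT}. We show that limit points of the stationary
empirical measures are invariant under the deterministic flow, and we
identify them through their growth rate and an order comparison.

Let $\xi$ be the Markov process with generator $A$. The Feynman-Kac
propagator over one period is the matrix
\[
Qf(x)=\E_x\Big[\exp\Big(\int_0^{1/v}V(\xi_t)\,dt\Big)f(\xi_{1/v})\Big],
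\qquad x\in\Z .
\]
Its entries are positive. The number of jumps of $\xi$ is dominated by a
Poisson variable, so $Q1(x)\le Ce^{U'(x)}$. Two copies of $\xi$ that run
independently until they meet, and together afterwards, keep their order.
Hence $Q1$ is strictly increasing.

Let $\mathcal P$ be the Polish space of probability measures on $\Z$ with
all exponential moments, equipped with the norms
$\sum_xe^{K|x|}|\eta(x)|$, $K\in\mathbb N$. Define
$\Theta:\mathcal P\to\mathcal P$ by $\Theta(\eta)=\eta Q/\eta(Q1)$. The
identity $\mu_sq_{s,t}=\mu_t$ of \cite{EM} gives
\begin{equation}\label{eq:inv}
\mu_0Q=\mu_0 .
\end{equation}
It remains valid on $\Z$: for bounded $f$, the function $q_{s,t}f$ grows at
most exponentially, so $\mu_s(q_{s,t}f)$ can be differentiated term by
term, and the derivative vanishes.

\begin{lemma}\label{lm:order}
For large integers $m$ there are probability measures $\alpha_m$ on $\Z$
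with $\alpha_m(Q1)\ge e^{-\gamma(m)/v}$ and the following property. If $P$
is a $\Theta$-invariant probability measure on $\mathcal P$, then
$P$-almost every $\eta$ stochastically dominates $\alpha_m$.
\end{lemma}

\begin{proof}
Let $Q_m$ be the restriction of $Q$ to $\{x\le m\}$, acting on row vectors
in $\ell^1$. It is compact, because its row sums tend to zero as
$x\to-\infty$. We use the Perron-Jentzsch theorem
\cite[Ch.~V, \S\S5--6]{Sch}: a compact operator on $\ell^1$ with strictly
positive entries has a positive spectral radius, which is an algebraically
simple eigenvalue with strictly positive left and right eigenvectors, and
all other eigenvalues have smaller modulus.

Let $\varrho_m$ be this eigenvalue and $\alpha_m$ the normalized left
eigenvector. Let $\Theta_m(\eta)$ be $\Theta(\eta)$ conditioned on
$\{x\le m\}$. Then $\Theta_m^n(\eta)\to\alpha_m$ in $\ell^1$ for every
$\eta\in\mathcal P$.

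Let $h=e^Ug$, with $g$ from Proposition~\ref{prop:eig} for $\ell=m$. By
\eqref{eq:conj}, the process $\exp(\gamma(m)t+\int_0^tV(\xi_s)ds)\,h(\xi_t)$
is a martingale until $\xi$ leaves $I$, and it vanishes at that time.
Therefore $Q_mh\ge e^{-\gamma(m)/v}h$. Integrating against $\alpha_m$ gives
$\varrho_m\ge e^{-\gamma(m)/v}$, and clearly $\alpha_m(Q1)\ge\varrho_m$.

For $x<x'$ and $z<z'$ we have
\[
d(x,x';z,z'):=Q(x,z)Q(x',z')-Q(x,z')Q(x',z)\ge0 .
\]
This is the argument of Karlin and McGregor \cite{KM}: independent paths from
$x$ to $z'$ and from $x'$ to $z$ must meet, and exchanging them after the
first meeting preserves their joint law and the product of their weights.

Write $\eta\preceq\eta'$ if $\eta(x)\eta'(x')\ge\eta(x')\eta'(x)$ for all
$x<x'$. This likelihood ratio order implies the stochastic order. It is
preserved by $\Theta$, since
\[
\eta Q(z)\,\eta'Q(z')-\eta Q(z')\,\eta'Q(z)
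=\sum_{x<x'}\big(\eta(x)\eta'(x')-\eta(x')\eta'(x)\big)\,d(x,x';z,z').
\]
It is also preserved when the smaller measure is conditioned on
$\{x\le m\}$. By induction, $\Theta_m^n(\eta)\preceq\Theta^n(\eta)$. Hence
\[
\liminf_{n\to\infty}\Theta^n(\eta)[x,\infty)\ge\alpha_m[x,\infty)
\qquad\text{for all }\eta\in\mathcal P,\ x\in\Z .
\]
Under $P$, each $\Theta^n(\eta)$ has the law of $\eta$, and the claim
follows.
\end{proof}

\begin{lemma}\label{lm:rigid}
Let $P$ be $\Theta$-invariant, with
$\int\log\eta(Q1)\,P(d\eta)\le-\Lambda_\infty/v$. Then $\alpha_m$ converges
to a measure $\alpha\in\mathcal P$, $P=\delta_\alpha$, and
$\alpha(Q1)=e^{-\Lambda_\infty/v}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:order}, almost surely
$\eta(Q1)\ge\alpha_m(Q1)\ge e^{-\gamma(m)/v}$ for all large $m$. Since
$\gamma(m)\to\Lambda_\infty$, the hypothesis forces
$\eta(Q1)=e^{-\Lambda_\infty/v}=\lim_m\alpha_m(Q1)$ almost surely. Now
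\[
\eta(Q1)-\alpha_m(Q1)=\sum_x\big(Q1(x)-Q1(x-1)\big)
\big(\eta[x,\infty)-\alpha_m[x,\infty)\big).
\]
In each summand the first factor is positive and the second nonnegative.
Thus $\alpha_m\to\eta$ for $P$-almost every $\eta$.
\end{proof}

\begin{lemma}\label{lm:hydro}
The laws of $\eta$ under $\hat\pi_N$ are tight on $\mathcal P$. Every limit
point as $N\to\infty$ satisfies the hypotheses of Lemma~\ref{lm:rigid}.
\end{lemma}

\begin{proof}
Let $W_t=\exp\int_0^t\eta_s(V)\,ds$. By Lemma~\ref{lm:gen}(a), for
time-dependent test functions $f_t$ the process
\[
W_t\eta_t(f_t)-\int_0^tW_s\,\eta_s\big((\partial_s+A+V)f_s\big)\,ds
\]
is a local martingale. For $f_t(y)=\exp((K+b_1(2/v-t))|y|)$ and $t\le2/v$
we have $(\partial_t+A+V)f_t\le Cf_t$. Given $Y_0$, the process
$e^{-Ct}W_t\eta_t(f_t)$ is therefore a nonnegative supermartingale.

Start from $\pi_N$. By Lemma~\ref{lm:right}(b) and the maximal inequality,
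$\sup_{t\le2/v}W_t\eta_t(e^{K|y|})$ is tight. So is $\sup_{t\le2/v}1/W_t$,
by \eqref{eq:mom}. The process reaches $\Z^N$ within time $1/v$, and then it
has law $\hat\pi_N$. For the process started from $\hat\pi_N$, which we
consider from now on, it follows that
\begin{equation}\label{eq:tight}
\sup_{t\le1/v}\eta_t(e^{K|y|})\quad\text{is tight for every }K .
\end{equation}
This gives tightness on $\mathcal P$, and also tightness of
$\sup_{t\le1/v}|\log W_t|$.

For bounded $f$ on $\Z$, let $f_t$ be the Feynman-Kac solution of
$(\partial_t+A+V)f_t=0$ with $f_{1/v}=f$, defined on $\Z-vt$. Then $f_0=Qf$
and $|f_t(y)|\le Ce^{c_1|y|}$. For $K=2c_1+1$, the predictable quadratic
variation of the local martingale $W_t\eta_t(f_t)$ is at most
\[
\frac CN\int_0^{1/v}W_t^2\,\eta_t(e^{K|y|})^2\,dt .
\]
By \eqref{eq:tight} this tends to zero in probability, and hence so does
$W_{1/v}\eta_{1/v}(f)-\eta_0(Qf)$. Using this also for $f=1$, we get
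\[
\eta_{1/v}(f)-\Theta(\eta_0)(f)\to0,\qquad
\log W_{1/v}-\log\eta_0(Q1)\to0
\]
in probability.

The measures $\eta_0$ and $\eta_{1/v}$ have the same law, and
$\eta\mapsto\eta(Qf)$ is continuous on $\mathcal P$. Every limit point $P$
is therefore $\Theta$-invariant. Moreover,
$\E\log W_{1/v}=-\Lambda_N/v\to-\Lambda_\infty/v$ by
Theorem~\ref{thm:rate}, and $(\log W_{1/v})^-$ is bounded in $L^2$ by
\eqref{eq:mom}. Fatou's lemma gives
$\int\log\eta(Q1)\,dP\le-\Lambda_\infty/v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The convergence $\Lambda_N\to\Lambda_\infty$ is part of
Theorem~\ref{thm:rate}. By Proposition~\ref{prop:stat}, the law of $Y_{n/v}$
tends to $\hat\pi_N$ as $n\to\infty$. By Lemmas~\ref{lm:rigid} and
\ref{lm:hydro}, the empirical measure under $\hat\pi_N$ tends to $\alpha$ in
probability. This proves the convergence statement.

By \eqref{eq:inv}, $\delta_{\mu_0}$ is $\Theta$-invariant and
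$\mu_0(Q1)=1$. Lemma~\ref{lm:order} shows that $\mu_0$ dominates $\alpha$.
If $v\le a$, then $\Lambda_\infty=0$, so Lemma~\ref{lm:rigid} applies to
$\delta_{\mu_0}$ and $\alpha=\mu_0$. If $v>a$, then
$\alpha(Q1)=e^{-\Lambda_\infty/v}<1$, so $\alpha\ne\mu_0$.
\end{proof}

\appendix

\section{Principal eigenvalue for the reversed 1D Metropolis chain}

Here we prove Proposition~\ref{prop:eig}. Constants do not depend on $\ell$.
By \eqref{eq:U},
\[
r_-(y)=a\ \ (y\ge1),\qquad r_\pm(y)\le ae^{-c_0|y|}\ \ (\pm y\ge0),\qquad
r_-(y+1)\ge ae^{-c_1y^-}.
\]

\subsection*{Existence}
Extend functions in $L^1(I)$ by zero, and write $B^*=-v\partial_y-2a+J$. The
operator $J$ is positive, with norm at most $2a$. The Volterra operator
\[
R_0u(y)=\frac1v\int_{-\ell^3}^ye^{-(1+2a)(y-z)/v}u(z)\,dz
\]
is positive and compact, with norm at most $1/(1+2a)$. Hence
$R=\sum_{n\ge0}(R_0J)^nR_0$ is positive and compact, with norm at most one.
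The function $Ru$ solves $(1-B^*)Ru=u$ on $I$ and vanishes at $-\ell^3$.

For $u=\one_{[0,1/2]}$ we have $R_0u\ge c$ on $[1/2,1]$, hence $JR_0u\ge c$
on $[-1/2,0]$, and hence $Ru\ge cu$. The spectral radius $\varrho$ of $R$
thus lies in $[c,1]$. By the Krein-Rutman theorem \cite{KR}, a compact
positive operator on $L^1$ with spectral radius $\varrho>0$ has a
nonnegative eigenfunction $g\ne0$ with eigenvalue $\varrho$. We take
$\gamma=\gamma(\ell)=1/\varrho-1$. The function $g$ is absolutely continuous
on $I$, and the equation shows that it is $C^1$ there except at $\ell-1$.

\subsection*{Bounds for the eigenfunction}
On $I$ we have $vg'(y)\ge-2ag(y)+r_-(y+1)g(y+1)$. Therefore $e^{2ay/v}g(y)$
is nondecreasing on $I$, and for $-\ell\le y\le\ell-1$,
\begin{equation}\label{eq:H}
g(y)\ge c\int_{y-1/2}^yr_-(z+1)g(z+1)\,dz\ge c\,e^{-c_1y^-}g(y+\tfrac12).
\end{equation}
These two facts give $e^{-2ay/v}g(0)\le g(y)\le Ce^{Cy}g(0)$ on
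$[0,\ell-\frac12]$. The bounds extend to $[0,\ell]$ by Gronwall's lemma,
since $vg'(y)\le ag(y-1)+\gamma g(y)$ for $y>\ell-1$. If $g(0)$ were zero,
$g$ would thus vanish on both sides of $0$. So we may normalize $g(0)=1$.
Iterating \eqref{eq:H} to the left gives $g(y)\ge e^{-C(1+y^2)}$ on
$[-\ell,0]$.

Let $y_*$ maximize $h=e^Ug$ on $(-\infty,1]$. If $y_*<0$, then
$Ah(y_*)\le0$, and \eqref{eq:conj} gives $V(y_*)\ge-\gamma$. In any case
$y_*\ge-C$, and so $h(y_*)\le Cg(1)\le C$. This proves \eqref{eq:gb}.

\subsection*{Comparison with test functions}
For locally Lipschitz $\psi$, integration by parts gives
\[
\int_Ig\,(B\psi+\gamma\psi)\,dy=vg(\ell)\psi(\ell)
+\sum_\pm\int_Ig(y)\,r_\pm(y)\,\psi(y\pm1)\,\one_{\{y\pm1\notin I\}}\,dy .
\]
This has two consequences.
\begin{itemize}
\item[(i)] If $\psi>0$ on $(-\infty,\ell+1]$ and $B\psi\le-\gamma'\psi$ on
$I$, then $\gamma\ge\gamma'$.
\item[(ii)] Let $\psi\ge0$ be constant on $(-\infty,0]$, zero on
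$[\ell,\infty)$, and not identically zero. If $B\psi\ge-\gamma'\psi$ on $I$,
then $\gamma\le\gamma'+ae^{-c_0(\ell^3-1)}$.
\end{itemize}
Put $B_\infty\psi(y)=v\psi'(y)+a(\psi(y-1)-\psi(y))$. Then
$B\psi\le B_\infty\psi$ for nonincreasing $\psi$, and
$B\psi\ge B_\infty\psi-r_+\psi$ on $[1,\infty)$ for $\psi\ge0$. Moreover,
\[
B_\infty e^{zy}=p(z)e^{zy},\qquad p(z)=vz+a(e^{-z}-1).
\]
If $v<a$, then $p<0$ on $(0,\kappa)$ and $p>0$ on $(\kappa,\infty)$. If
$v\ge a$, put $\vartheta=\log(v/a)$ and, for small $\omega>0$,
$s_\omega=-\vartheta+\log(\sin\omega/\omega)$. Then $p(s_\omega+i\omega)$ is
real, and
\[
\gamma_\omega:=-p(s_\omega+i\omega)
=\Lambda_\infty+v\Big(1-\omega\cot\omega-\log\frac{\sin\omega}\omega\Big)
=\Lambda_\infty+\frac{v\omega^2}2+O(\omega^4).
\]
Every function $\chi(y)=e^{s_\omega y}\sin(\omega y+\mathrm{const})$
therefore satisfies $B_\infty\chi=-\gamma_\omega\chi$.

\subsection*{Upper bounds for the eigenvalue}
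Let $v<a$ and $0<z<\kappa$. The function $Be^{zy^+}$ is bounded above, and
it is nonpositive for $y\ge C$. Hence $\psi=(1-e^{z(y^+-\ell)})^+$ satisfies
$B\psi\ge-Ce^{-z\ell}\psi$ on $I$. By (ii), $\gamma\le Ce^{-z\ell}$.

For $v\ge a$ let $\chi(y)=e^{s_\omega y}\sin(\omega(\ell-y))$. If $v>a$, take
\[
\omega=\frac\pi{\ell-\sqrt\ell},\qquad\psi=\chi\,\one_{[\sqrt\ell,\ell]} .
\]
If $v=a$, take
\[
\omega=\frac\pi{2(\ell-\sqrt\ell)},\qquad
\psi(y)=\chi(\max(y,y_0))\,\one_{\{y\le\ell\}},
\]
where $y_0=\sqrt\ell+O(1)$ is the last local maximum of $\chi$ before
$\ell$.

In both cases $\psi(y-1)\ge\chi(y-1)$ for $y$ in the interval on which
$\psi$ is defined to be $\chi$, so that
$B_\infty\psi\ge-\gamma_\omega\psi$ there. To the left of that interval
$\psi$ is constant. It follows that
$B\psi\ge-(\gamma_\omega+Ce^{-c_0\sqrt\ell})\psi$ on $I$. Now (ii) gives the
upper bounds in \eqref{eq:gam}.

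\subsection*{Lower bounds for the eigenvalue}
On $[-\sqrt\ell,\ell+1]$ define
\[
\psi(y)=\begin{cases}
1-e^{z(y-\ell-2)},\quad z>\kappa,&\text{if }v<a,\\[2pt]
e^{s_\omega y}\cos(\omega(y+2\sqrt\ell)),\quad
\omega=\pi/(2\ell+6\sqrt\ell),&\text{if }v=a,\\[2pt]
e^{s_\omega y}\sin(\omega(y+2\sqrt\ell)),\quad
\omega=\pi/(\ell+3\sqrt\ell),&\text{if }v>a .
\end{cases}
\]
These functions are positive and log-concave. Extend $\log\psi$ to the left
by its tangent line at $-\sqrt\ell$, and let $-\rho$ be the slope of that
line. In the three cases,
\[
\rho\asymp e^{-z(\ell+\sqrt\ell)},\qquad
\rho\sim\omega^2\sqrt\ell,\qquad\rho\to\vartheta,
\]
respectively. In particular $\rho>0$, so $\psi$ is decreasing.

On $(-\infty,1-\sqrt\ell]$ we have $\rho\le-\psi'/\psi\le C\rho$, and
therefore
\[
B\psi/\psi\le-v\rho+r_-(y)(e^{C\rho}-1)\le-(v-o(1))\rho .
\]
On $[1-\sqrt\ell,\ell]$ we use $B\psi\le B_\infty\psi$. If $v<a$, the
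right-hand side is $-p(z)e^{z(y-\ell-2)}\le-c\rho\psi$, so (i) gives
$\gamma\ge c\rho$. Since $z$ can be taken arbitrarily close to $\kappa$ in
both bounds, \eqref{eq:gam} follows in this case.

If $v\ge a$, the right-hand side is $-\gamma_\omega\psi$. For large $\ell$
we also have $(v-o(1))\rho\ge\gamma_\omega$. For $v=a$ this holds because
$\rho/\omega^2\to\infty$, and for $v>a$ because
$v\vartheta-\Lambda_\infty=v-a>0$. By (i), $\gamma\ge\gamma_\omega$. This
completes the proof of Proposition~\ref{prop:eig}. \qed

\end{document}
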